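# How Inexact Is the First Order Oracle? The Accuracy Threshold of Strongly Biconvex Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what can be guaranteed for low rank matrix factorization when the loss is only known to be strongly convex and smooth in each factor separately, with no assumption on how the two factors interact. The answer is a sharp threshold on accuracy. Suppose that the curvature in each factor lies in $[1-\delta,1+\delta]$ for a small $\delta$, and that the matrix used for spectral initialization has relative gap $\gamma$. Then alternating minimization and gradient-type methods locate the global minimizer to accuracy of order $e^{-\gamma/\delta}$ within $\delta^{-1}\log(1/\delta)$ steps. Improving this accuracy by a factor independent of $\delta$ and of the dimensions can require exponentially many queries, whatever the algorithm. Both results come from a logarithmic bound, with optimal leading constant, on the error of the inexact first order oracle. We also prove exact geometric convergence when the Hessian is Lipschitz, even with a constant nearly as large as $e^{\gamma/\delta}$.

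## 1 Introduction

Let $\mathcal L$ be a differentiable loss on $\mathbb R^{m\times n}$, and let $M^*$ minimize it among matrices of rank at most $k$. A standard way to compute $M^*$ is to write $M=UV^\top$ and improve one factor at a time [Jain et al., 2013]. Zhao et al. [2015] give a common analysis of three such algorithms, built from two ingredients. The first is their Condition 1: the objective is strongly convex and smooth in either factor when the other is fixed. The second is a bound on the error of the *inexact first order oracle*, that is, on how far an error in one factor moves the gradient in the other. They obtain this bound by separate calculations for matrix sensing and matrix completion. It is natural to ask how much of the second ingredient already follows from the first.

Later guarantees for general losses do not address this question, because they assume curvature bounds in directions that move both factors at once. Zhu et al. [2018], Ha et al. [2020], Tong et al. [2021] and Zhang et al. [2021] use restricted strong convexity along matrices of rank $2k$. Cui and Xu [2026] localize this to directions $UR^\top+LV^\top$ near the target. For general problems with two blocks, Ha and Barber [2017] assume joint restricted strong convexity together with a cross-product bound. Several of these results allow larger condition numbers than ours, but each constrains the interaction of the factors by hypothesis.

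In this paper we drop that hypothesis and determine what remains true. At relative distance $d$ from $M^*$, the oracle error is at most about $(1-\gamma+\delta\log(1/d))\,d$. The algorithms therefore contract until $d$ is of order $e^{-\gamma/\delta}$. We then construct losses that attain this bound and hide their minimizer at that scale. They have spurious local minimizers however small $\delta$ is, and they defeat every algorithm that uses derivatives and exact minimization over one factor. As far as we know, neither the guarantee nor the matching lower bound was previously available.

Two classical ideas enter the proofs. Bounded pure second derivatives do not bound the mixed derivative [Mityagin, 1958, de Leeuw and Mirkil, 1964], and the loss is logarithmic, as in $xy\log(x^2+y^2)$. We claim no novelty for this phenomenon. Here its constant appears in an exponent, so we need the exact value, and an extremal function in every dimension that fits the rank constraint. The device of hiding one bump among exponentially many locations goes back to Nemirovski and Yudin [1983].

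We describe the algorithms in §2, state the main results in §3, and prove them in §4. Exact recovery is treated in §5. The lemmas are proved in the appendices.

**Notation:** We write $\|\cdot\|_{\rm F}$ for the Frobenius norm, $\|\cdot\|_2$ for the Euclidean or operator norm, and $\sigma_j(A)$ for the $j$-th largest singular value of $A$. A bar marks a matrix with $k$ orthonormal columns, and $\mathbf e_j$ is a coordinate vector. Throughout, $1\le k<m\le n$. Local and global minimizers are taken among matrices of rank at most $k$.

## 2 Factorization with a General Loss

Let $\mathcal L$ be continuously differentiable, and put $f(U,V)=\mathcal L(UV^\top)$. Fixing one factor confines $M$ to a linear subspace

$$\mathcal S=\{\overline UV^\top:V\in\mathbb R^{n\times k}\}\qquad\text{or}\qquad \mathcal S=\{U\overline V^\top:U\in\mathbb R^{m\times k}\}.$$

We call these *column slices* and *row slices*, and write $\Pi_{\mathcal S}$ for the orthogonal projection onto $\mathcal S$. Let $Y=-\nabla\mathcal L(0)$, and let $Y_k$ be its rank $k$ truncated singular value decomposition. In matrix sensing, $Y=\sum_ib_iA_i$.

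---

**Algorithm 1.** The algorithms of Zhao et al. [2015], written for the product of the factors.

Set $M_0=Y_k$, and let $\mathcal S_0$ be a slice containing $M_0$. For $t=0,1,\dots$, take one of the following steps.

- Exact step: $M_{t+1}=\operatorname{argmin}_{M\in\mathcal S_t}\mathcal L(M)$.
- Gradient step: $M_{t+1}=M_t-\eta\,\Pi_{\mathcal S_t}\nabla\mathcal L(M_t)$.

Then let $\mathcal S_{t+1}$ be a slice of the other type containing $M_{t+1}$, found by a QR decomposition of the updated factor.

---

After $T$ iterations, their alternating exact minimization and alternating gradient descent return $M_{2T}$. Their third scheme, gradient descent, maps $(\overline U^{(t)},V^{(t)})$ to $(U^{(t+1)},\overline V^{(t+1)})$, and separately maps $(U^{(t)},\overline V^{(t)})$ to $(\overline U^{(t+1)},V^{(t+1)})$. It thus consists of two runs of gradient steps, one from each type of slice, and returns $M_T$ from one of them. Algorithm 1 covers all three schemes.

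## 3 Convergence Analysis

### 3.1 Main Idea

Our only curvature hypothesis is Condition 1 of Zhao et al. [2015], with the fixed factor orthonormal as in their Lemma 1. Rescaling $\mathcal L$ makes their constants $\mu_\pm$ equal to $1\pm\delta$.

**Condition 1** (Strong Biconvexity and Bismoothness)**.** Whenever $M$ and $M'$ lie in a common slice,

$$\frac{1-\delta}2\|M'-M\|_{\rm F}^2\le\mathcal L(M')-\mathcal L(M)-\langle\nabla\mathcal L(M),M'-M\rangle\le\frac{1+\delta}2\|M'-M\|_{\rm F}^2 .$$

Define $h$ by

$$\mathcal L(M)=\tfrac12\|M-Y\|_{\rm F}^2+h(M),\qquad\text{so that }\nabla h(0)=0. \tag{1}$$

When $h=0$, exact steps perform subspace iteration on $Y$, at rate $1-\gamma=\sigma_{k+1}(Y)/\sigma_k(Y)$. Condition 1 bounds the pure second derivatives of $h(UV^\top)$ by $\delta$. The oracle error depends instead on the mixed derivative, for which there is no uniform bound.

However, the *average* of the mixed derivative over a square changes by at most $\delta$ when the square shrinks by a factor $e$. The coupling between the factors can therefore only build up slowly across scales. It takes $\gamma/\delta$ such reductions to use up the gap. Before that point the algorithms contract. After it the loss can have a flat valley, in which a minimizer can be hidden.

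### 3.2 Main Results

We require that the spectral initialization be stable.

**Assumption 1** (Spectral Gap)**.** We have $\sigma:=\sigma_k(Y)>\sigma_{k+1}(Y)$ and

$$0<\delta\le\frac{\gamma^2}{100K},\qquad\text{where}\quad\gamma=1-\frac{\sigma_{k+1}(Y)}{\sigma},\quad K=\frac{\|Y_k\|_{\rm F}}{\sigma}.$$

Given $\delta$, this can be checked from a single gradient. For noiseless sensing it holds when $\delta_{2k}$ is at most a small multiple of $\sigma_k(M^*)/(\sqrt k\,\sigma_1(M^*))$, the order required by Tong et al. [2021].

**Theorem 1.** Suppose that Condition 1 and Assumption 1 hold, and that $(1+\delta)^{-1}\le\eta\le(1-\delta)^{-1}$. Let

$$\epsilon_+=\exp(-\gamma/\delta+50K).$$

For every global minimizer $M^*$ and every $t\ge0$, Algorithm 1 satisfies

$$\|M_t-M^*\|_{\rm F}\le4\sigma\,\epsilon_+^{\,1-(1-\delta)^t}.$$

In particular, the error is at most $4\sigma e^{-\gamma t/4}$ for $t\le1/\delta$, and at most $11\sigma\epsilon_+$ for $t\ge\delta^{-1}\log(1/\delta)$.

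For the converse, a *query* returns either the value, gradient and Hessian of $\mathcal L$ at a chosen matrix of any rank, or the minimizer of $\mathcal L$ on a chosen slice.

**Theorem 2.** Let $Y$ and $\delta$ satisfy Assumption 1. Let $p$ be the multiplicity of $\sigma_{k+1}(Y)$, so that $p=m-k$ when $Y$ has rank $k$, and let

$$\epsilon_-=\exp\big(-\gamma/\delta+(1-\gamma)K/40-41\big).$$

There are $2^p$ twice continuously differentiable losses, each satisfying Condition 1, $-\nabla\mathcal L(0)=Y$ and $\|\nabla^2\mathcal L\|_2\le4$, with the following properties.

(a) Each has a local minimizer at distance more than $\sigma\epsilon_-$ from every global minimizer. Exact steps reach it at $t=1$ and never leave.

(b) Any randomized algorithm making at most $T$ queries has, on at least one of these losses, probability at most $(T+1)2^{-p}$ of returning a matrix within $\sigma\epsilon_-$ of a global minimizer.

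The ratio $\epsilon_+/\epsilon_-$ is bounded in terms of $K$ alone. For example, let $Y$ have fixed rank $k$ and bounded condition number. Then relative accuracy $Ce^{-1/\delta}$ costs $O(\delta^{-1}\log(1/\delta))$ queries in every dimension, while accuracy $ce^{-1/\delta}$ costs $\Omega(2^{m-k})$. For $\gamma$ bounded away from one, the term linear in $K$ is also necessary.

## 4 Proof of Main Results

### 4.1 Normalization

Replacing $\mathcal L(M)$ by $\mathcal L(\sigma M)/\sigma^2$, we assume $\sigma=1$. Put $\beta=\delta K$, so that $\delta\le\beta\le\gamma^2/100$.

On a slice $\mathcal S$, the function $h+\frac\delta2\|\cdot\|_{\rm F}^2$ is convex and $2\delta$-smooth. Cocoercivity of its gradient [Nesterov, 2004, Theorem 2.1.5] and (1) give

$$\Pi_{\mathcal S}\nabla h\text{ is }\delta\text{-Lipschitz on }\mathcal S,\qquad\|\Pi_{\mathcal S}\nabla h(M)\|_{\rm F}\le\delta\|M\|_{\rm F}\ \text{ for }M\in\mathcal S. \tag{2}$$

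Both proofs use the following standard form of the Eckart–Young theorem.

**Lemma 1.** If $\operatorname{rank}M\le k$, then $\|M-Y\|_{\rm F}^2-\|Y_k-Y\|_{\rm F}^2\ge\gamma\|M-Y_k\|_{\rm F}^2$.

Lemmas 1–5 are proved in Appendix A, and Lemmas 6 and 7 in Appendix B.

### 4.2 Proof of Theorem 1

*Proof.* Condition 1 at $M=0$ shows that $\mathcal L$ is coercive on matrices of rank at most $k$, so global minimizers exist. Fix one, $M^*$, and put $\sigma_*=\sigma_k(M^*)$. We first locate it.

**Lemma 2.** We have $\|M^*-Y_k\|_{\rm F}\le3\beta/\gamma$, $\ \sigma_*\ge1/2$, and $\|Y-M^*\|_2\le(1-\gamma+7\beta)\sigma_*$.

Write $M^*=\overline U^*V^{*\top}$. For a column slice $\mathcal S$ with $\Pi_{\mathcal S}M=PM$, define

$$d(\mathcal S)=\|M^*-PM^*\|_{\rm F},\qquad\mathcal E(\mathcal S)=\|\nabla_Vf(P\overline U^*,V^*)-\nabla_Vf(\overline U^*,V^*)\|_{\rm F}.$$

Thus $\mathcal E$ is the oracle error of Zhao et al. [2015] evaluated at $V^*$, with $P\overline U^*$ representing the current column space. Row slices are treated by transposition. The next lemma controls mixed differences across scales.

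**Lemma 3.** Let $g\in C^1([-1,1]^2)$. Suppose that on each square $[-s,s]^2$, the derivative $g_x$ is $\ell(s)$-Lipschitz in $x$ and $g_y$ is $\ell(s)$-Lipschitz in $y$. Put

$$\Phi(s)=\frac{g(s,s)-g(-s,s)-g(s,-s)+g(-s,-s)}{4s^2}.$$

Then $|\Phi(1)|\le\sup|g_y|$, and for $0<s\le1$,

$$|\Phi'(s)|\le\frac{\ell(s)}s,\qquad\Big|\frac{g_y(s,0)-g_y(-s,0)}{2s}-\Phi(s)\Big|\le\frac{\ell(s)}2 .$$

Applying it to a two-parameter family of factorizations bounds the oracle error.

**Lemma 4.** If $d=d(\mathcal S)\le1$, then

$$\mathcal E(\mathcal S)\le\big(1-\gamma+34\beta+\delta\log(1/d)\big)\,d. \tag{3}$$

The right side is read as zero at $d=0$. Now put $\phi_t=\max\{d(\mathcal S_t),\frac14\|M_t-M^*\|_{\rm F}\}$. The last lemma converts an oracle bound into progress, for either kind of step.

**Lemma 5.** Suppose that $\phi_t\le\Psi\le3\beta/\gamma$ and $\mathcal E(\mathcal S_t)\le(1-\alpha-16\beta)\Psi$ for some $\alpha\in[0,1]$. Then $\phi_{t+1}\le e^{-\alpha}\Psi$.

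Set $\Psi_0=3\beta/\gamma\le1$ and $\Psi_{t+1}=\Psi_t^{1-\delta}\epsilon_+^\delta$. Assumption 1 gives

$$\epsilon_+\le e^{-\gamma/(2\delta)}\le2\delta/\gamma\le\Psi_0,$$

so $\epsilon_+\le\Psi_t\le\Psi_0$ for all $t$. We show by induction that $\phi_t\le\Psi_t$. Lemma 2 gives the case $t=0$.

The right side of (3) increases on $[0,1]$. At $d=\Psi_t$ it equals $(1-\alpha-16\beta)\Psi_t$, where $\alpha=\delta\log(\Psi_t/\epsilon_+)\in[0,1]$. Lemma 5 therefore gives $\phi_{t+1}\le e^{-\alpha}\Psi_t=\Psi_{t+1}$.

Since $\Psi_t\le\epsilon_+^{1-(1-\delta)^t}$, the main bound follows. For $t\le1/\delta$, use $1-(1-\delta)^t\ge\delta t/2$. For $t\ge\delta^{-1}\log(1/\delta)$, use $(1-\delta)^t\le\delta$ and $\epsilon_+^{-\delta}\le e$. ∎

### 4.3 Proof of Theorem 2

*Proof.* By orthogonal invariance, take $Y$ diagonal with nonnegative decreasing entries. For a matrix $M$, define two vectors in $\mathbb R^p$,

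$$u=(M_{k+1,k},\dots,M_{k+p,k})^\top,\qquad v=(M_{k,k+1},\dots,M_{k,k+p})^\top .$$

Let $a$ and $b$ be the smaller and larger of $\|u\|_2$ and $\|v\|_2$, and put

$$w=\langle u,v\rangle,\qquad\psi=\log b+\frac a{2b}.$$

The function $w\psi$ attains the constant in Lemma 3 along every direction $u=v$ at once.

**Lemma 6.** Where $0<a<b$, we have $\|\nabla_v^2(w\psi)\|_2\le1$ and $\|\nabla_u^2(w\psi)\|_2\le1$.

Cutting it off at a large and a small scale gives a perturbation that closes the gap.

**Lemma 7.** Suppose that $\sigma=1$ and $\delta\le\min\{\gamma^2,1/100\}$. There are $r\in[e^{-39-\gamma/\delta},e^{-26-\gamma/\delta}]$ and $h\in C^2(\mathbb R^{m\times n})$ such that:

(i) $h(M)=0$ if $\|M-Y_k\|_{\rm F}\ge1/10$, and $h(M)=-\gamma w$ if $\|M-Y_k\|_{\rm F}\le6r$.

(ii) $h(M)\ge-\frac\gamma2\|M-Y_k\|_{\rm F}^2-\delta r^2/1000$ for all $M$.

(iii) $|\nabla^2h(M)[Z,Z]|\le\delta\|Z\|_{\rm F}^2$ whenever $M$ and $Z$ lie in a common slice. If also $\|M-Y_k\|_{\rm F}\le6r$, then $\delta$ can be replaced by $\delta/2$.

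(iv) $\|\nabla^2h\|_2\le2$, and $\nabla^2h$ is Lipschitz with constant $400mn/(\sqrt\delta\,r)$.

*Step 1: hiding the minimizer.* Let $\mathcal L_0=\frac12\|M-Y\|_{\rm F}^2+h$. By comparing volumes, a maximal $1$-separated subset of $\{z\in\mathbb R^p:1\le\|z\|_2\le3\}$ has at least $3^p-1\ge2^p$ points. Keep $2^p$ of them, place each in the coordinates $k+1,\dots,k+p$, and define the rank $k$ matrices

$$M_z=Y_k-\mathbf e_k\mathbf e_k^\top+(\mathbf e_k+rz)(\mathbf e_k+rz)^\top .$$

They are at least $\sqrt2r$ apart, and $\sqrt2r\le\|M_z-Y_k\|_{\rm F}\le5r$. Let $\mathcal B_z$ be the closed ball of radius $r/4$ around $M_z$.

The function $\varphi_\rho(X)=(1-\|X\|_{\rm F}^2/\rho^2)_+^3$ is $C^2$, with $\|\nabla\varphi_\rho\|_{\rm F}\le6/\rho$ and $\|\nabla^2\varphi_\rho\|_2\le6/\rho^2$. Put

$$\mathcal L_z(M)=\mathcal L_0(M)-\frac{\delta r^2}{200}\,\varphi_{r/4}(M-M_z).$$

The last term is supported in $\mathcal B_z$ and has Hessian norm below $\delta/2$. By (i) and (iii), $\mathcal L_0$ and all $\mathcal L_z$ satisfy Condition 1 and have gradient $-Y$ at zero. By (iv), their Hessians have norm at most $4$.

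Since $e^{-\gamma/\delta}\le\delta/\gamma\le\sqrt\delta$, we have $r^2\le e^{-52}\delta$. Hence

$$\mathcal L_0(M_z)-\mathcal L_0(Y_k)=r^2\|z\|_2^2\big(1-(1-\gamma)-\gamma\big)+\tfrac12r^4\|z\|_2^4\le\delta r^2/1000,$$

and so $\mathcal L_z(M_z)\le\mathcal L_0(Y_k)-\delta r^2/250$. On matrices of rank at most $k$ outside $\mathcal B_z$, Lemma 1 and (ii) give $\mathcal L_z\ge\mathcal L_0(Y_k)-\delta r^2/1000$. Thus every global minimizer of $\mathcal L_z$ lies in $\mathcal B_z$.

For $M$ of rank at most $k$ within distance $r$ of $Y_k$, Lemma 1 and (i) give

$$\mathcal L_z(M)-\mathcal L_z(Y_k)\ge\tfrac\gamma2\|M-Y_k\|_{\rm F}^2-\gamma w\ge0.$$

So $Y_k$ is a local minimizer, at distance more than $r$ from $\mathcal B_z$. By convexity it minimizes $\mathcal L_z$ on both of its slices.

*Step 2: the dependence on $K$.* Let $\tau=\delta K/40$ and $Y'=Y-\tau\mathbf e_k\mathbf e_k^\top$. The relative gap of $Y'$ is $\gamma'=(\gamma-\tau)/(1-\tau)$, so

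$$0.99\gamma\le\gamma'\le\gamma-(1-\gamma)\tau .$$

In particular $\delta\le\gamma'^2$. Apply Step 1 to $Y'$, undoing its normalization by $\sigma_k(Y')=1-\tau$. Keep the symbols $r,M_z,\mathcal B_z$ for the rescaled objects. Then

$$r/4\ge\tfrac14(1-\tau)e^{-39-\gamma'/\delta}\ge\epsilon_- .$$

Now subtract $\tau M_{kk}\,\varphi_{K/2}(M)$ from $\mathcal L_0$ and from every $\mathcal L_z$. This restores the gradient $-Y$ at zero. The new term has Hessian norm at most $36\tau/K<\delta$. On its support $\|M-Y_k'\|_{\rm F}\ge0.49K$, so the other perturbations vanish there, and Condition 1 and the Hessian bound persist.

By Lemma 1, the loss at any matrix of rank at most $k$ in that support exceeds the loss at $Y_k'$ by at least $\frac{\gamma'}2(0.49K)^2-\tau K/2>0$. So the global minimizers are unchanged. Since $Y_k$ and $Y_k'$ have the same slices, (a) holds with local minimizer $Y_k'$.

*Step 3: counting queries.* Fix the random choices of the algorithm and run it on $\mathcal L_0$. Associate with each query the matrix queried or the slice minimizer returned. If that matrix is outside $\mathcal B_z$, then $\mathcal L_z$ gives the same answer. For a slice query, this holds because a stationary point of a strongly convex function is its unique minimizer.

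The balls are disjoint, so the run is identical on all but at most $T$ of the losses. The common output is within $r/2$ of at most one $M_z$. Hence the algorithm achieves accuracy $r/4$ on at most $T+1$ losses. Averaging over the random choices proves (b). ∎

## 5 Extensions to Exact Recovery

The losses of Theorem 2 change their curvature at an exponentially small scale. A very weak regularity hypothesis excludes this.

**Theorem 3.** In the setting of Theorem 1, suppose also that $\mathcal L\in C^2$, that $\|\nabla^2\mathcal L\|_2\le H$, and that $\nabla^2\mathcal L$ is $(H/\sigma)$-Lipschitz, for some $H\ge1$. If

$$\alpha:=\gamma-\delta\big(55K+\log(H/\delta)\big)>0,$$

then the global minimizer is unique, and $\|M_t-M^*\|_{\rm F}\le4\sigma e^{-\alpha t}$ for all $t$.

The proof is in Appendix C. Theorem 3 allows any $H<\delta e^{\gamma/\delta-55K}$. By Lemma 7(iv), the losses of Theorem 2 satisfy its regularity hypothesis with $H=O(mn\,\delta^{-1/2}e^{\gamma/\delta})$. The exponent $\gamma/\delta$ is therefore sharp here as well.

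## 6 Conclusion

Given a spectral gap, strong biconvexity and bismoothness control the inexact first order oracle down to accuracy of order $e^{-\gamma/\delta}$, and no further. Under Assumption 1 we have $\epsilon_+\le e^{-50}$, so a separate bound on the oracle error is unnecessary at ordinary numerical precision. For exact recovery some further hypothesis is unavoidable, and an exponentially weak bound on the variation of the Hessian suffices.

## A Lemmas for Theorem 1

### A.1 Proof of Lemma 1

The case $\gamma=1$ is an identity. Otherwise $Y_k$ is a best rank $k$ approximation of $Y_k+(Y-Y_k)/(1-\gamma)$. Comparing it with $M$ gives

$$2\langle M-Y_k,Y-Y_k\rangle\le(1-\gamma)\|M-Y_k\|_{\rm F}^2,$$

which rearranges to the claim. ∎

### A.2 Proof of Lemma 2

Put $R=\|M^*-Y_k\|_{\rm F}$, and let $P$ project onto the column space of $Y_k$. The segment from $Y_k$ to $PM^*$ lies in a column slice, and the segment from $PM^*$ to $M^*$ lies in a row slice. Their squared lengths sum to $R^2$, and all their points have norm at most $K+R$. By optimality of $M^*$, Lemma 1 and (2),

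$$\tfrac\gamma2R^2\le h(Y_k)-h(M^*)\le\sqrt2\,\delta(K+R)R .$$

As $\delta\le\gamma/100$, we get $R\le3\beta/\gamma\le0.03\gamma$. In particular $\sigma_*\ge1-R\ge1/2$.

Let $P^*$ and $Q^*$ project onto the column and row spaces of $M^*$, and put $W=(I-P^*)Y(I-Q^*)$. Since $M^*$ is stationary on both of its slices, (2) shows that $P^*(Y-M^*)$ and $(Y-M^*)Q^*$ have Frobenius norm at most $1.03\beta$. Hence $\|Y-M^*-W\|_{\rm F}\le2\beta$. Moreover,

$$\|W\|_2\le\|Y-M^*\|_2\le1-\gamma+R<1-R\le\sigma_* .$$

So the $k$-th and $(k+1)$-th singular values of $M^*+W$ are $\sigma_*$ and $\|W\|_2$. Weyl's inequality gives $\sigma_*\ge1-2\beta$ and $\|W\|_2\le1-\gamma+2\beta$. Therefore

$$\frac{\|Y-M^*\|_2}{\sigma_*}\le\frac{1-\gamma+4\beta}{1-2\beta}\le1-\gamma+7\beta .\qquad∎$$

### A.3 Proof of Lemma 3

Let $G(x,y)=\frac14[g(x,y)-g(-x,y)-g(x,-y)+g(-x,-y)]$. It vanishes on both axes, has the same Lipschitz bounds as $g$, and satisfies $\Phi(s)=G(s,s)/s^2$. Expanding from $(s,s)$ to each axis gives

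$$|G(s,s)-sG_x(s,s)|\le\tfrac12\ell(s)s^2,\qquad|G(s,s)-sG_y(s,s)|\le\tfrac12\ell(s)s^2 .$$

Since $s^3\Phi'(s)=sG_x(s,s)+sG_y(s,s)-2G(s,s)$, the bound on $\Phi'$ follows.

Expanding from $(s,0)$ to $(s,s)$ gives $|G(s,s)-sG_y(s,0)|\le\frac12\ell(s)s^2$. This is the last claim, because $G_y(s,0)=\frac12[g_y(s,0)-g_y(-s,0)]$. The bound on $\Phi(1)$ follows from the mean value theorem. ∎

### A.4 Proof of Lemma 4

If $d=0$, then $\mathcal E=0$. Otherwise put $A=(P-I)\overline U^*/d$. Then $\|AV^{*\top}\|_{\rm F}=1$, and so $\|A\|_{\rm F}\le1/\sigma_*\le2$. The quadratic term in (1) contributes

$$(PM^*-Y)^\top P\overline U^*-(M^*-Y)^\top\overline U^*=d\,(M^*-Y)^\top A$$

to the difference of gradients. By Lemma 2, its norm is at most $(1-\gamma+7\beta)d$.

For the contribution of $h$, fix $B\in\mathbb R^{n\times k}$ with $\|B\|_{\rm F}=1$, and define

$$M(x,y)=\big(\tfrac12(I+P)\overline U^*+xA\big)(V^*+yB)^\top,\qquad g(x,y)=h(M(x,y)).$$

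The left factor equals $P\overline U^*$ at $x=d/2$ and $\overline U^*$ at $x=-d/2$. So the inner product of this contribution with $B$ is $g_y(d/2,0)-g_y(-d/2,0)$.

Each coordinate line is mapped affinely into a slice, and

$$\|M_x\|_{\rm F}\le1+2|y|,\qquad\|M_y\|_{\rm F}\le1+2|x|,\qquad\|M_{xy}\|_{\rm F}\le2. \tag{4}$$

By (2), Lemma 3 applies with $\ell(s)=\delta(1+2s)^2$. On $[-1,1]^2$ we have $\|M(x,y)\|_{\rm F}\le\|M^*\|_{\rm F}+4\le6K$, so $|g_y|\le18\beta$. Integrating $\Phi'$ gives

$$|\Phi(s)|\le18\beta+6\delta+\delta\log(1/s). \tag{5}$$

Taking $s=d/2$, we obtain

$$\frac{|g_y(d/2,0)-g_y(-d/2,0)|}{d}\le|\Phi(d/2)|+2\delta\le27\beta+\delta\log(1/d). \tag{6}$$

Maximizing over $B$ and adding the two contributions proves (3). ∎

### A.5 Proof of Lemma 5

By symmetry, let $\mathcal S_t$ be a column slice, with $P=\overline U\,\overline U^\top$. Put $c=\sigma_k(\overline U^\top\overline U^*)$. Then

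$$c^2=1-\|(I-P)\overline U^*\|_2^2\ge1-\Psi^2/\sigma_*^2\ge1-\beta .$$

Since $\nabla_Vf(\overline U^*,V^*)=0$, we have

$$\mathcal E(\mathcal S_t)=\|\overline U^{*\top}P\nabla\mathcal L(PM^*)\|_{\rm F}\ge c\,\|P\nabla\mathcal L(PM^*)\|_{\rm F}.$$

We claim that $E=M_{t+1}-PM^*$ satisfies

$$\|E\|_{\rm F}\le\frac{\|P\nabla\mathcal L(PM^*)\|_{\rm F}}{1-\delta}+3\delta\|M_t-M^*\|_{\rm F}.$$

For an exact step, strong convexity gives this without the last term. For a gradient step, (2) shows that $Z\mapsto Z-\eta P\nabla\mathcal L(Z)$ is Lipschitz on $\mathcal S_t$ with constant $|1-\eta|+\eta\delta\le3\delta$. Comparing its values at $M_t$ and $PM^*$ proves the claim. Consequently,

$$\frac{\|E\|_{\rm F}}c\le\frac{\mathcal E(\mathcal S_t)+12\delta\Psi}{c^2(1-\delta)}\le\frac{1-\alpha-4\beta}{1-2\beta}\,\Psi\le(1-\alpha)\Psi .$$

Write $\Pi_{\mathcal S_{t+1}}M=MQ$. From $M_{t+1}(I-Q)=0$ we get $PM^*(I-Q)=-E(I-Q)$. The columns of $M^*(I-Q)$ lie in the span of $\overline U^*$, so $c\,d(\mathcal S_{t+1})\le\|E\|_{\rm F}$. Thus $d(\mathcal S_{t+1})\le e^{-\alpha}\Psi$.

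Finally, $\|M_{t+1}-M^*\|_{\rm F}^2=d(\mathcal S_t)^2+\|E\|_{\rm F}^2\le2\Psi^2$, and $\sqrt2/4<e^{-1}\le e^{-\alpha}$. ∎

## B Lemmas for Theorem 2

### B.1 Proof of Lemma 6

By symmetry it suffices to treat $v$. Fix $u$, regard $\psi$ as a function of $\rho=\|v\|_2$, and put $\hat v=v/\rho$. Then

$$\nabla_v^2(w\psi)=\psi'\,(u\hat v^\top+\hat vu^\top)+w\Big(\psi''\hat v\hat v^\top+\frac{\psi'}\rho(I-\hat v\hat v^\top)\Big).$$

Let $\theta$ be the angle between $u$ and $v$. On a plane containing them, in an orthonormal basis starting with $\hat v$, this operator is

$$\begin{pmatrix}\xi\cos\theta&\xi'\sin\theta\\ \xi'\sin\theta&\xi'\cos\theta\end{pmatrix},\qquad\xi=\|u\|_2(2\psi'+\rho\psi''),\quad\xi'=\|u\|_2\psi' .$$

On the orthogonal complement it is multiplication by $\xi'\cos\theta$. When $p=1$, only the first entry is present.

If $\rho<\|u\|_2$, then $(\xi,\xi')=(1,\frac12)$. Otherwise $(\xi,\xi')=(x,x-x^2/2)$ with $x=\|u\|_2/\rho<1$. In both cases $0\le\xi\le1$ and $0\le\xi'\le\frac12$.

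The norm of the $2\times2$ matrix is thus at most the top eigenvalue of

$$J=\begin{pmatrix}|\cos\theta|&\frac12|\sin\theta|\\ \frac12|\sin\theta|&\frac12|\cos\theta|\end{pmatrix}.$$

The matrix $I-J$ has nonnegative diagonal and determinant $\frac34(1-|\cos\theta|)^2$. It is therefore positive semidefinite. ∎

### B.2 Proof of Lemma 7

*The profile.* Let $\chi(x)=(1-e^{-x/4})^2$ for $x\ge0$, and $\chi(x)=0$ otherwise. Then $\chi\in C^1$ and $\int_0^\infty(1-\chi)=6$. For $x\ge0$ we have $\chi'\ge0$ and $\chi+\chi'\le1-e^{-x/4}$. Define

$$F(\zeta)=\delta\int_\zeta^\infty\chi(-24-x)\,\chi(x-\zeta_0)\,dx,$$

with $\zeta_0<-24$ chosen so that $F(\zeta_0)=\gamma$. The full integral lies between $-36-\zeta_0$ and $-24-\zeta_0$. Hence such a choice exists, and

$$e^{-36-\gamma/\delta}\le s_0:=e^{\zeta_0}\le e^{-24-\gamma/\delta}.$$

The function $F$ is $C^2$ and nonincreasing. It equals $\gamma$ below $\zeta_0$ and vanishes above $-24$. For $\zeta\le-24$,

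$$F(\zeta)\le\delta|\zeta|,\qquad D(\zeta):=|F'(\zeta)|+|F''(\zeta)|\le\delta(1-e^{\zeta/4}). \tag{7}$$

*The perturbation.* Put

$$q=\|M-Y_k\|_{\rm F}^2,\qquad s=e^\psi+q,\qquad h_0(M)=-wF(\log s),$$

where $e^\psi=0$ when $u=v=0$. Set $r=s_0/20$ and $\nu=\sqrt\delta\,r/100$. Let $h(M)$ be the average of $h_0$ over the Frobenius ball of radius $\nu$ around $M$.

*Derivatives of $h_0$.* We work where $0<a<b$ and $s\le e^{-24}$, and first treat $q$ as an independent variable. Let $\Theta(\psi,q)=F(\log s)$ and $\omega=e^\psi/s\le1$. Then

$$\Theta_\psi=\omega F',\qquad\Theta_{\psi\psi}=\omega^2F''+\omega(1-\omega)F',$$

$$s\Theta_q=F',\qquad s\Theta_{\psi q}=\omega(F''-F'),\qquad s^2\Theta_{qq}=F''-F'.$$

In particular $|\Theta_\psi|+|\Theta_{\psi\psi}|\le D$. We also have $|w|\le b^2$, $b\le s$, $\|\nabla_v\psi\|_2\le1/b$ and $\|\nabla_u\nabla_v\psi\|_2=1/(2b^2)$. For $\Gamma=w\Theta$,

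$$\nabla_v^2\Gamma=\Theta_\psi\nabla_v^2(w\psi)+\Theta_{\psi\psi}\,w\,\nabla_v\psi\nabla_v\psi^\top,$$

$$\nabla_u\nabla_v\Gamma=\Theta I+\Theta_\psi\big(v\nabla_v\psi^\top+\nabla_u\psi\,u^\top+w\nabla_u\nabla_v\psi\big)+\Theta_{\psi\psi}\,w\,\nabla_u\psi\nabla_v\psi^\top .$$

Lemma 6 and the preceding bounds give

$$\|\nabla_v^2\Gamma\|_2\le D,\quad\|\nabla_u\nabla_v\Gamma\|_2\le F+3D,\quad\|\nabla_v\Gamma_q\|_2\le2D,\quad|\Gamma_{qq}|\le D,\quad|\Gamma_q|\le Ds,$$

and likewise with $u$ and $v$ exchanged.

Let $\|Z\|_{\rm F}=1$, and let $\dot u,\dot v$ be the corresponding parts of $Z$. Along $Z$ we have $|\dot q|\le2\sqrt s$ and $\ddot q=2$. The chain rule gives

$$|\nabla^2h_0[Z,Z]|\le D+2(F+3D)\|\dot u\|_2\|\dot v\|_2+18D\sqrt s. \tag{8}$$

In particular $\|\nabla^2h_0\|_2\le1+23\delta\le2$.

*Proof of (iv).* The gradient of $\psi$ is continuous across $a=b>0$. Where $a=0$, the factor $w$ vanishes and $F(\log s)$ is Lipschitz. Hence $h_0\in C^1$. It is $C^2$ off a proper algebraic set, which almost every line meets finitely often. So $\nabla h_0$ is $2$-Lipschitz, and $\nabla^2h$ is the ball average of $\nabla^2h_0$.

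Two balls of radius $\nu$ with centers $x$ apart have a symmetric difference of relative volume at most $2mnx/\nu$. This proves (iv).

*Proof of (i) and (ii).* If $q\ge e^{-24}$, then $h_0=0$. If $\sqrt q\le s_0/3$, then $s\le e^{1/2}\sqrt q+q\le s_0$, so $h_0=-\gamma w$. Ball averages preserve $w$, and $6r+\nu<s_0/3$. This gives (i). For (ii), combine $|h_0|\le\gamma|w|\le\gamma q/2$ with $|h-h_0|\le\nu^2$.

*Proof of (iii).* Let $M$ and $Z$ lie in a common slice, with $\|Z\|_{\rm F}=1$. By (i) we may assume $\|M-Y_k\|_{\rm F}\le1/2$. The upper left $k\times k$ block $X_1$ of $M$ then has $\|X_1^{-1}\|_2\le2$. Let $X_2$ be the block below it.

In a column slice, the last $m-k$ rows of $Z$ equal $X_2X_1^{-1}$ times its first $k$ rows. Thus $\|\dot u\|_2\le2\|M-Y_k\|_{\rm F}$. In a row slice, the same bound holds for $\dot v$. In both cases,

$$\|\dot u\|_2\|\dot v\|_2\le2\|M-Y_k\|_{\rm F}. \tag{9}$$

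We bound $|\nabla^2h_0(M')[Z,Z]|$ for almost every $M'$ within $\nu$ of $M$. Let $s$ denote its value at $M'$, so that $\|M-Y_k\|_{\rm F}\le\sqrt s+\nu$. Note that $\nu\le\sqrt{s_0}$.

- If $s>e^{-24}$, the Hessian vanishes.
- If $s<s_0$, then $D=0$ and $F=\gamma$. By (8) and (9), the bound is $8\gamma\sqrt{s_0}\le8e^{-12}\gamma e^{-\gamma/(2\delta)}\le\delta$.
- If $s_0\le s\le e^{-24}$, then (7)–(9) give the bound
$$\delta(1-s^{1/4})+\delta\sqrt s\,(8|\log s|+42)\le\delta,$$
because $s^{1/4}(8|\log s|+42)\le234e^{-6}<1$.

Averaging over $M'$ proves the first claim. If $\|M-Y_k\|_{\rm F}\le6r$, then (i) and (9) give the bound $24\gamma r\le\delta/2$. ∎

## C Proof of Theorem 3

Take $\sigma=1$, and let $g$ be as in Appendix A.4. Then

$$g_{xy}=\nabla^2h(M)[M_x,M_y]+\langle\nabla h(M),M_{xy}\rangle .$$

We have $\|\nabla^2h\|_2\le2H$, and $\nabla^2h$ is $H$-Lipschitz. By (4), $g_{xy}$ is Lipschitz in each variable on $[-1,1]^2$, with constant $27H+12H+12H=51H$. Since $\Phi(s)$ is the average of $g_{xy}$ over $[-s,s]^2$,

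$$|\Phi(s)-g_{xy}(0,0)|\le51Hs .$$

Put $s_1=\delta/(102H)$. For $s\le s_1$ we get $|\Phi(s)-\Phi(s_1)|\le\delta$. Together with (5), this gives

$$|\Phi(s)|\le18\beta+7\delta+\delta\log(102H/\delta)\qquad\text{for all }0<s\le1 .$$

Use this bound in the first inequality of (6), and add the contribution of the quadratic term. For $d(\mathcal S)\le1$ we obtain

$$\mathcal E(\mathcal S)\le\big(1-\gamma+39\beta+\delta\log(H/\delta)\big)d(\mathcal S)=(1-\alpha-16\beta)\,d(\mathcal S).$$

Lemmas 2 and 5 now give $\phi_t\le(3\beta/\gamma)e^{-\alpha t}\le e^{-\alpha t}$ by induction. The same sequence converges to every global minimizer, so there is only one. ∎
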